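# Estimating Covariate and Concept Shifts in Polynomial Time under a Log-Concave Envelope

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning bounds based on optimal transport remain meaningful when the source and target supports differ, but estimating them takes, in general, a number of samples exponential in the dimension $d$. We first show that a recent debiasing method does not remove this obstacle: at polynomial sample sizes it can report zero shift between two different Gaussians. We then remove the obstacle for a large nonparametric class. Suppose both covariate distributions have bounded $\chi^2$-divergence from a common, unknown, strongly log-concave distribution. Their densities may be discontinuous, their supports disjoint and their labeling arbitrary. We prove that the Wasserstein-1 covariate shift, and a learning bound that combines it with concept shift, can be estimated to additive error $\varepsilon$ with $d^{\tilde O(1/\varepsilon^2)}$ samples and operations. The exponent is optimal up to logarithmic factors. If strong log-concavity is weakened to being a Lipschitz image of a Gaussian, $\exp(\Omega(d/\log d))$ samples are necessary.

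## 1. Introduction

A learner is trained on one distribution, the source, and is often used on another, the target. The theory of domain adaptation bounds the resulting loss in accuracy by a measure of the shift between them. Such a bound helps in practice only if the shift can be measured from data, and the data are usually high-dimensional.

The first bounds used the $\mathcal H$-divergence (Ben-David et al., 2010). Later ones used the Wasserstein distance (Courty et al., 2017; Shen et al., 2018) or separated X (covariate) shift from Y|X (concept) shift (Zhao et al., 2019). Chen & Xia (2025) defined both shifts through optimal transport, so that their bound allows support mismatch and stochastic labels. They also proposed a debiased estimator, which is accurate in their experiments on translated Gaussians in dimension 70.

The statistical theory is less encouraging. The empirical Wasserstein distance converges at rate $n^{-1/d}$ (Fournier & Guillin, 2015), and in the worst case no estimator improves on this by more than a logarithmic factor (Niles-Weed & Rigollet, 2022). The known rates for smooth densities (Niles-Weed & Berthet, 2022) and separated supports (Manole & Niles-Weed, 2024) still have exponents of order $1/d$. The spiked model of Niles-Weed & Rigollet (2022) avoids this by confining the shift to a low-dimensional subspace. Entropic regularization gives dimension-free rates for bounded costs (Rigollet & Stromme, 2025), but for a different quantity.

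This leaves two questions:

- **Samples.** Can a shift with no smoothness and no low-dimensional structure be estimated from polynomially many samples, even under support mismatch?
- **Computation.** Can this be done in polynomial time?

We answer both positively when the two domains lie under a common strongly log-concave *envelope*, which the estimator neither knows nor samples. The basic example is selection bias, where source and target are selected from one population by two arbitrary rules.

Our starting point is that Lipschitz functions are close to low-degree polynomials under such an envelope. Bizeul & Klartag (2025) developed this principle for regression, and Bizeul (2026) proved it for all strongly log-concave measures. For a *known* envelope, it yields a net of Lipschitz functions and hence a sample-efficient estimator, though the net is exponentially large. Our difficulty is that the approximating polynomials are not Lipschitz. The constraint must be enforced without knowing the envelope, and across gaps that contain no data. (Lange et al. (2026) study the related problem of proper learning of Lipschitz functions.)

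We solve this with a new approximate dual formula. Around each data point we draw Gaussian *clouds* at many scales. We evaluate a polynomial at its minimum over a source cloud and at its maximum over a target cloud. No function separates the clouds of two nearby points, so the formula cannot overestimate by much. Hypercontractivity shows that the same clouds are too small to see the large deviations of a smoothed Kantorovich potential, so it cannot underestimate by much either.

**Contributions.**

- We prove that Wasserstein-1 shift is, up to a dimension-free error, the value of a concave program over polynomials (Theorem 3.4). This gives an estimator with $d^{\tilde O(1/\varepsilon^2)}$ samples and operations (Theorem 4.1) and an estimable learning bound (Corollary 4.2). To our knowledge, no polynomial guarantee was known for this problem with an unknown envelope.
- We prove that the exponent is optimal up to logarithms (Theorem 5.1), and that concentration of measure cannot replace log-concavity (Theorem 5.2).

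Section 2 gives the setting. Section 3 presents the dual formula, Section 4 the estimator and Section 5 the lower bounds. The longer proofs are in the appendices.

## 2. Preliminary

### 2.1 Problem Setup

Covariates lie in Euclidean $\mathbb R^d$ with $d\ge2$. Labels lie in a metric space $(\mathcal Y,\rho)$ with $M$ points. Compact label spaces, as in bounded regression, reduce to this case by rounding to a net.

The source and target distributions are $\mathcal D^S$ and $\mathcal D^T$, with covariate marginals $\mu$ and $\nu$. We observe independent labeled samples from both. A hypothesis $h$ has errors $\epsilon_S(h)=\mathbb E_{\mathcal D^S}\ell(y,h(x))$ and $\epsilon_T(h)=\mathbb E_{\mathcal D^T}\ell(y,h(x))$. The loss is $L_\ell$-Lipschitz in its first argument and $L'_\ell$-Lipschitz in its second.

Throughout, $Z$ is a standard Gaussian vector, $m_t=m*N(0,tI)$, and $C,c>0$ are universal constants unless stated otherwise.

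### 2.2 Existing Learning Bound and Estimators

Let $W_\beta(\mu,\nu)$ be the entropic transport cost with regularization $\beta\ge0$, and let $\gamma^*$ be an optimal plan. We write $S_{Cov}$ for the case $\beta=0$, which is the Wasserstein-1 distance. The total pair Y|X shift $S_{Cpt}^{\gamma^*}$ is the average, over $(x,x')\sim\gamma^*$, of the Wasserstein-1 distance between $\mathcal D^S_{Y|X=x}$ and $\mathcal D^T_{Y|X=x'}$.

**Theorem 2.1 (Existing Bound; Chen & Xia, 2025).** *Every $L_h$-Lipschitz hypothesis satisfies*
$$\epsilon_T(h)\le\epsilon_S(h)+L_hL'_\ell\,W_\beta(\mu,\nu)+L_\ell\,S_{Cpt}^{\gamma^*}.$$

To estimate $S_{Cov}$, Chen & Xia split the samples into halves $\hat\mu',\hat\mu''$ and $\hat\nu',\hat\nu''$. Writing $W$ for the Wasserstein-1 distance, their estimator at $\beta=0$ is
$$W^{deb}=\Bigl|\tfrac12W(\hat\mu',\hat\nu')^2+\tfrac12W(\hat\mu'',\hat\nu'')^2-\tfrac12W(\hat\mu',\hat\mu'')^2-\tfrac12W(\hat\nu',\hat\nu'')^2\Bigr|^{1/2}.$$

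**Proposition 2.2 (Failure of Debiasing).** *Let $\mu=N(0,I)$ and $\nu=N(0,\mathrm{diag}(\frac14,1,\dots,1))$, so that $S_{Cov}=1/\sqrt{2\pi}$. Let each half-sample have size $n\in[d^2,d^A]$, with $A$ fixed. As $d\to\infty$, the plug-in estimator equals $(1+o_P(1))\sqrt{2d}$, and $W^{deb}\to0$ in probability.*

**Remark:** This is consistent with the concentration theorem of Chen & Xia, which applies beyond an unspecified sample size. A high-dimensional guarantee needs a different estimator.

### 2.3 Log-Concave Envelope

A distribution is $\kappa$-strongly log-concave if it has a density $e^{-V}$ with $V-\kappa|x|^2/2$ convex. The value $V=+\infty$ is allowed.

**Definition 2.3 (Envelope).** The pair $(\mu,\nu)$ has a *$B$-envelope* if some 1-strongly log-concave distribution $m$ satisfies
$$\|d\mu/dm\|_{L^2(m)}\le B,\qquad \|d\nu/dm\|_{L^2(m)}\le B.$$

**Remark:** This holds if each domain is obtained from $m$ by any measurable selection rule that accepts at least a fraction $B^{-2}$ of the population. It also holds for the pair $N(0,I),N(T,I)$ tested by Chen & Xia, with $B=e^{|T|^2/8}$, and for the pair in Proposition 2.2. Other values of $\kappa$ are handled by rescaling. Nothing is assumed about the labels.

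We use three classical facts (see Bakry et al., 2014; Saumard & Wellner, 2014).

- **(F1)** Under a $\kappa$-strongly log-concave distribution, a 1-Lipschitz $f$ satisfies $\mathrm{Var}f\le1/\kappa$ and $\mathbb Ee^{s(f-\mathbb Ef)}\le e^{s^2/(2\kappa)}$ for all real $s$.
- **(F2)** If $X$ is $\sigma^{-2}$-strongly log-concave, then $X+\sqrt tZ$ is $(\sigma^2+t)^{-1}$-strongly log-concave. The conditional law of $X$ given $X+\sqrt tZ$ is $t^{-1}$-strongly log-concave.
- **(F3)** (Nelson's hypercontractivity.) The operator $UH(z)=\mathbb EH((z+Z)/\sqrt2)$ satisfies $\|UH\|_q\le\|H\|_{(q+1)/2}$ in Gaussian norms, for all $q>1$.

## 3. Theoretical Results

### 3.1 Joint Shift

**Definition 3.1 (Joint Shift).** For $\lambda\ge0$, let $S_\lambda$ be the optimal transport cost between $\mathcal D^S$ and $\mathcal D^T$ for the cost
$$c_\lambda\bigl((x,y),(x',y')\bigr)=|x-x'|+\lambda\rho(y,y').$$
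Thus $S_0=S_{Cov}$. For $\lambda>0$, the *excess Y|X shift* is $S^\lambda_{Cpt}=(S_\lambda-S_0)/\lambda\ge0$.

Joint costs of this kind are due to Courty et al. (2017). The next observation is implicit in their work and in that of Chen & Xia.

**Proposition 3.2 (Relationship to Theorem 2.1).** *Let the Lipschitz constants be positive and $\lambda=L_\ell/(L_hL'_\ell)$. For every $L_h$-Lipschitz $h$ and every $\beta\ge0$,*
$$\epsilon_T(h)-\epsilon_S(h)\le L_hL'_\ell S_\lambda=L_hL'_\ell S_{Cov}+L_\ell S^\lambda_{Cpt}\le L_hL'_\ell W_\beta(\mu,\nu)+L_\ell S^{\gamma^*}_{Cpt}.$$

*Proof.* The function $\ell(y,h(x))/(L_hL'_\ell)$ is 1-Lipschitz for $c_\lambda$, which gives the first inequality. For the second, draw $(x,x')\sim\gamma^*$ and couple the two conditional label distributions optimally. The entropy term in $W_\beta$ is nonnegative. ∎

**Remark:** We estimate this smaller bound. Without assumptions on the labels, $S^{\gamma^*}_{Cpt}$ itself is not uniformly estimable at $\beta=0$. To see this, take $\mu=\nu$ and assign random binary labels to the cells of a very fine partition. Identical and independent labelings of the two domains give shifts $0$ and about $1/2$. They produce the same data unless two samples share a cell.

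### 3.2 Cloud Duality

Fix an integer resolution $\theta\ge16$ such that
$$j_0:=\lceil4\log(BM\theta)\rceil\le\theta,\qquad \lambda\,\mathrm{diam}(\mathcal Y)\le\theta/2.\tag{1}$$

**Definition 3.3 (Cloud Objective).** For integers $j_0\le j\le\theta^2$, set
$$t_j=j/\theta^2,\qquad N_j=\lceil6\theta^2e^{j/2}\rceil.$$
Draw independent standard Gaussians $Z_{jl}$ for $1\le l\le N_j$. The $j$-th *cloud* of $x$ consists of the points $x_{jl}=x+\sqrt{t_j}Z_{jl}$. For a family $p=(p_{j,y})_{j,\,y\in\mathcal Y}$ of polynomials of degree less than $k=6\theta^2$, define
$$\varphi_p(x,y)=\min\Bigl\{\theta,\ \min_{j,l}\bigl[p_{j,y}(x_{jl})+j/\theta\bigr]\Bigr\},$$
$$\psi_p(x',y')=\max\Bigl\{-\theta,\ \max_{j,l,y}\bigl[p_{j,y}(x'_{jl})-j/\theta-\lambda\rho(y,y')\bigr]\Bigr\}.$$
The *cloud objective* is $J(p)=\mathbb E_{\mathcal D^S}\varphi_p-\mathbb E_{\mathcal D^T}\psi_p$, where the expectations include the clouds.

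**Theorem 3.4 (Cloud Duality).** *Assume (1).*

*(i) For any two domains with finite moments of all orders, every $p$ satisfies $J(p)\le S_\lambda+3j_0/\theta$.*

*(ii) If $(\mu,\nu)$ has a $B$-envelope $m$, then some $p^*$ satisfies $J(p^*)\ge S_\lambda-9j_0/\theta$. Moreover, $\|p^*_{j,y}\|_{L^2(m_{t_j})}\le\theta$ for all $j,y$.*

**Remark:** The objective is concave in $p$, has no Lipschitz constraint and does not involve $m$. The error does not depend on $d$.

The $j$-th cloud acts as a ball of radius $j/\theta$, although its points lie about $\sqrt{t_jd}$ from the center. About $e^{j/2}$ points are enough to make the clouds of two centers at distance $2j/\theta$ inseparable. With that many points, a smoothed 1-Lipschitz function deviates by about $\sqrt{2t_j\cdot j/2}=j/\theta$. These two radii agree, so no constant factor is lost.

## 4. Estimation of the Learning Bound

We maximize $J$ by projected stochastic gradient ascent (Zinkevich, 2003). Identify $p$ with its vector of monomial coefficients. Let $C_0$ and $C_1$ be sufficiently large universal integers.

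> **Algorithm 1 (CloudShifts).**
>
> **Input:** accuracy $\varepsilon$, weight $\lambda$, envelope constant $B$, samples from both domains.
>
> 1. Set $\theta=\lceil C_0\varepsilon^{-1}\log(BM/\varepsilon)\rceil$, $\Lambda=(d\theta)^{C_1\theta^2}$, $n=\theta^2\Lambda^4$ and $p^{(1)}=0$.
> 2. Draw one source covariate and make it the origin.
> 3. For $i=1,\dots,n$:
>    - Draw fresh $(x,y)\sim\mathcal D^S$, $(x',y')\sim\mathcal D^T$ and clouds.
>    - Let $J_i(p)=\varphi_p(x,y)-\psi_p(x',y')$, and let $g_i$ be a supergradient of $J_i$ at $p^{(i)}$.
>    - Let $p^{(i+1)}$ be the projection of $p^{(i)}+g_i/\sqrt n$ onto the ball $\{|p|\le\Lambda\}$.
>
> **Return:** $\frac1n\sum_{i=1}^nJ_i(p^{(i)})$.

Each real arithmetic operation, comparison or Gaussian draw counts as one operation.

**Theorem 4.1 (Polynomial-Time Estimation).** *Let $\varepsilon,\delta\in(0,\frac12)$ and $\lambda\,\mathrm{diam}(\mathcal Y)\le1/\varepsilon$. Suppose $(\mu,\nu)$ has a $B$-envelope. Then the median $\hat S_\lambda$ of $\lceil C\log(1/\delta)\rceil$ independent runs of Algorithm 1 satisfies*
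$$\mathbb P\bigl(|\hat S_\lambda-S_\lambda|>\varepsilon\bigr)\le\delta.$$
*The number of samples and operations is at most*
$$(d\theta)^{C\theta^2}\log(1/\delta),\qquad\theta=O\bigl(\varepsilon^{-1}\log(BM/\varepsilon)\bigr).$$
*For fixed $B$, $M$ and $\delta$, this is $d^{\tilde O(1/\varepsilon^2)}$, where $\tilde O$ hides only powers of $\log(1/\varepsilon)$.*

Combining this with Proposition 3.2 gives the following.

**Corollary 4.2 (Estimable Learning Bound).** *Under the assumptions of Theorem 4.1 with $\lambda=L_\ell/(L_hL'_\ell)$, with probability at least $1-\delta$, all $L_h$-Lipschitz hypotheses simultaneously satisfy*
$$\epsilon_T(h)\le\epsilon_S(h)+L_hL'_\ell(\hat S_\lambda+\varepsilon).$$
*On the same event, for every $\beta$, this bound exceeds the population bound of Theorem 2.1 by at most $2\varepsilon L_hL'_\ell$.*

**Remark:** A second run with the labels discarded estimates $S_{Cov}$. Subtraction then gives the concept term $L_\ell S^\lambda_{Cpt}$ to within $2\varepsilon L_hL'_\ell$.

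The error $\varepsilon$ is absolute, with no factor $\sqrt d$. This is the accuracy a learning bound needs, because by (F1) a 1-Lipschitz hypothesis varies by only $O(1)$ across the population.

## 5. Lower Bounds

**Theorem 5.1 (Optimality of the Exponent).** *Let $d\ge4$, let $k$ be an odd positive integer, and let $\varepsilon<1/(120\sqrt k)$. Suppose an estimator uses $n$ samples from each domain and is within $\varepsilon$ of $S_{Cov}$ with probability at least $3/4$ whenever $(\mu+\nu)/2=N(0,I)$. Then*
$$n\ge c\,\bigl(d/(2k)\bigr)^{k/2}.$$

**Remark:** Here the envelope is known and $B=\sqrt2$. For fixed small $\varepsilon$ and large $d$, the sample complexity is therefore $d^{\tilde\Theta(1/\varepsilon^2)}$. Equivalently, for fixed $B\ge\sqrt2$ and large $a$, the best accuracy attainable from $d^a$ samples is of order between $a^{-1/2}$ and $a^{-1/2}\log a$.

Every 1-strongly log-concave distribution is a 1-Lipschitz image of a standard Gaussian (Caffarelli, 2000). All such images have Gaussian concentration and satisfy a log-Sobolev inequality. These properties do not explain Theorem 4.1.

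**Theorem 5.2 (Concentration Is Not Enough).** *Suppose that $m$ in Definition 2.3 is only required to be a 1-Lipschitz image of a standard Gaussian, and let $B=3$. For large $d$, estimating $S_{Cov}$ to within $1/150$ with probability $3/4$ requires $\exp(cd/\log d)$ samples.*

## 6. Conclusion

Under an unknown strongly log-concave envelope, covariate shift and a learning bound unifying it with concept shift are estimable in time polynomial in the dimension. Support mismatch and arbitrary stochastic labels are allowed, and the exponent is determined up to logarithmic factors. The constants in the algorithm are far too large for direct use. A practical version and the removal of the logarithmic gap remain open.

## Appendix A. Proof of Theorem 3.4

### A.1 Part (i)

Fix $p$, $(x,y)$ and $(x',y')$. We show that, in expectation over the clouds,
$$\mathbb E[\varphi_p(x,y)-\psi_p(x',y')]\le|x-x'|+\lambda\rho(y,y')+3j_0/\theta.\tag{2}$$
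Integrating (2) against an optimal coupling proves (i).

Since $\varphi_p-\psi_p\le2\theta$ always, we may assume $|x-x'|\le2\theta$. Let $j\ge j_0$ be the least integer with $2j/\theta\ge|x-x'|$. Then $j\le\theta^2$ and $2j/\theta\le|x-x'|+2j_0/\theta$.

Let $\omega$ be the measure whose density is the minimum of the densities of $N(x,t_jI)$ and $N(x',t_jI)$. With $\bar\Phi$ the standard normal tail, its mass is
$$2\bar\Phi\Bigl(\frac{|x-x'|}{2\sqrt{t_j}}\Bigr)\ge2\bar\Phi(\sqrt j).$$
Let $a$ be a median of $p_{j,y}$ under the normalization of $\omega$. Each of the events $\{p_{j,y}(x_{jl})\le a\}$ and $\{p_{j,y}(x'_{jl})\ge a\}$ then has probability at least $\bar\Phi(\sqrt j)$.

For $s\ge1$ we have $\bar\Phi(s)\ge e^{-s^2/2}/(6s)$, so $N_j\bar\Phi(\sqrt j)\ge\theta$. Hence, with probability at least $1-2e^{-\theta}$,
$$\min_lp_{j,y}(x_{jl})\le a\le\max_lp_{j,y}(x'_{jl}).$$
On this event $\varphi_p-\psi_p\le2j/\theta+\lambda\rho(y,y')$. The complementary event contributes at most $4\theta e^{-\theta}\le1/\theta$. This proves (2). ∎

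### A.2 Two Lemmas

The first lemma is not new. It is a form of the heat-flow approach to Gaussian-rate polynomial approximation announced by Bizeul and Klartag (see Bizeul, 2026, and arXiv:2612.27425, Theorem 40). The monotonicity it uses goes back to Klartag & Putterman (2023). We prove the form we need.

**Lemma A.1 (Polynomial Approximation).** *Let $\pi$ be $\sigma^{-2}$-strongly log-concave, let $g$ be bounded, and let $u(x)=\mathbb Eg(x+\sqrt tZ)$. The $L^2(\pi)$ projection $p$ of $u$ onto polynomials of degree less than $k$ satisfies*
$$\|u-p\|_{L^2(\pi)}\le\|g\|_\infty(1+t/\sigma^2)^{-k/2}.$$

*Proof.* Let $X\sim\pi$, and let $q$ be a polynomial of unit $L^2(\pi)$ norm that is orthogonal to all polynomials of degree less than $k$. Put
$$q_t(z)=\mathbb E[q(X)\mid X+\sqrt tZ=z],\qquad a(t)=\int q_t^2\,d\pi_t.$$
Then $\int qu\,d\pi=\int q_tg\,d\pi_t\le\|g\|_\infty\sqrt{a(t)}$. Polynomials are dense in $L^2(\pi)$, so it suffices to prove $a(t)\le(1+t/\sigma^2)^{-k}$. Note that $0<a(t)\le1$, by injectivity of Gaussian convolution and Jensen's inequality.

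*Monotonicity.* Write $\pi_t=e^{-V_t}$. By (F1) and (F2), the conditional mean of $X$ is 1-Lipschitz in $z$, since its Jacobian is the conditional covariance divided by $t$. All conditional moments therefore grow polynomially in $z$. So do all derivatives of $q_t$ and $V_t$, locally uniformly in $t>0$. As $\pi_t$ has Gaussian tails, the differentiations and integrations by parts below are justified.

Both $\pi_t$ and $q_t\pi_t$ solve the heat equation. Hence $\partial_tq_t=\mathcal Aq_t$, where $\mathcal A=\frac12\Delta-\nabla V_t\cdot\nabla$, and
$$\frac d{dt}\int F\,d\pi_t=\int(\partial_tF-\mathcal AF)\,d\pi_t.$$
Let $b(t)=\int|\nabla q_t|^2d\pi_t$. Taking $F=q_t^2$ and $F=|\nabla q_t|^2$ gives
$$a'=-b,\qquad b'=-\int\Bigl(\|\nabla^2q_t\|_F^2+2\langle\nabla^2V_t\nabla q_t,\nabla q_t\rangle\Bigr)d\pi_t.$$
With $\mathcal L=\Delta-\nabla V_t\cdot\nabla$, Bochner's formula and Cauchy–Schwarz give
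$$\int\Bigl(\|\nabla^2q_t\|_F^2+\langle\nabla^2V_t\nabla q_t,\nabla q_t\rangle\Bigr)d\pi_t=\int(\mathcal Lq_t)^2d\pi_t\ge b^2/a.$$
By (F2), it follows that $b'\le-b^2/a-b/(\sigma^2+t)$. Thus $R=b/a=-(\log a)'$ satisfies $R'\le-R/(\sigma^2+t)$. In other words, $(\sigma^2+t)R(t)$ is nonincreasing.

*Large $t$.* In this step constants may depend on $q$, $k$ and $\pi$. Let
$$w(s)=\exp\bigl(s\,z\cdot X/t-s^2|X|^2/(2t)\bigr),\qquad r=|z|/\sqrt t.$$
Then $q_t(z)=\mathbb E[q(X)w(1)]/\mathbb Ew(1)$. The Taylor coefficients of $w$ at $0$ of order less than $k$ are polynomials in $X$ of degree less than $k$, so they are orthogonal to $q$. For $s\in[0,1]$ and $t\ge1$,
$$|w^{(k)}(s)|\le Ct^{-k/2}(1+|X|)^{2k}(1+r)^ke^{(r^2+|X|^2)/(2\sqrt t)}.$$
Jensen's inequality gives $\mathbb Ew(1)\ge e^{-C(1+r)}$. For large $t$ we obtain $|q_t(z)|\le Ct^{-k/2}e^{Cr+r^2/(2\sqrt t)}$. Under $\pi_t$, the variable $r$ is subgaussian uniformly in $t\ge1$. Hence $a(t)=O(t^{-k})$.

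*Conclusion.* If $(\sigma^2+t_0)R(t_0)=k'<k$ for some $t_0$, monotonicity would give $a(t)\ge ct^{-k'}$ for large $t$, a contradiction. So $R(t)\ge k/(\sigma^2+t)$ for all $t>0$. Integrating and using $a\le1$ finishes the proof. ∎

Lemma A.1 requires an additional Gaussian convolution. Adding its variance to a concentration estimate would lose a constant factor in the distance. The next lemma avoids this loss.

**Lemma A.2 (Smoothing without Loss of Radius).** *Let $X\sim m$ and let $f$ be 1-Lipschitz with $|f|\le\theta$. Define*
$$g(z)=\mathbb E[f(X)\mid X+\sqrt{2t}Z=z],\qquad u(z)=\mathbb Eg(z+\sqrt tZ).$$
*Then $|g|,|u|\le\theta$, and for either sign,*
$$\int\Bigl(\mathbb E\,e^{\pm\theta(u(x+\sqrt tZ)-f(x))}\Bigr)^{1/2}dm(x)\le e^{\theta^2t/4}.$$

*Proof.* For bounded $H$, apply (F3) to $e^{H/q}$, use $Ue^{H/q}\ge e^{UH/q}$, and let $q\to\infty$. This gives the exponential form of hypercontractivity,
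$$\bigl(\mathbb Ee^{UH(Z)}\bigr)^{1/2}\le\mathbb Ee^{H(Z)/2}.$$
Fix $x$ and take $H(z)=\pm\theta\bigl(g(x+\sqrt{2t}z)-f(x)\bigr)$. Then $UH(z)=\pm\theta\bigl(u(x+\sqrt tz)-f(x)\bigr)$. The integral in the lemma is therefore at most
$$\mathbb E\exp\Bigl(\pm\tfrac\theta2\bigl(g(X+\sqrt{2t}Z)-f(X)\bigr)\Bigr).$$
Condition on $X+\sqrt{2t}Z$. The conditional law of $X$ is $(2t)^{-1}$-strongly log-concave, and $g$ is the conditional mean of $f$. By (F1), the expectation is at most $e^{(\theta/2)^2t}$. ∎

### A.3 Part (ii)

*Step 1: a bounded potential.* By Kantorovich–Rubinstein duality, $S_\lambda=\mathbb E_{\mathcal D^S}F-\mathbb E_{\mathcal D^T}F$ for some $F$ that is 1-Lipschitz for $c_\lambda$. Fix a label $y_0$ and normalize so that $\int F(x,y_0)\,dm=0$. Let $f_y(x)$ be $F(x,y)$ clipped to $[-\theta,\theta]$. It is still 1-Lipschitz for $c_\lambda$.

By (1), $|F(x,y)-f_y(x)|\le(|F(x,y_0)|-\theta/2)_+$. By (F1), the right side has $L^2(m)$ norm at most $2e^{-\theta^2/16}$. Since $B\le e^{\theta/4}$, its mean under $\mu$ or $\nu$ is at most $1/\theta$. Thus
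$$\mathbb E_{\mathcal D^S}f_y(x)-\mathbb E_{\mathcal D^T}f_y(x)\ge S_\lambda-2/\theta.\tag{3}$$

*Step 2: the polynomials.* Let $u_{j,y}$ be the function of Lemma A.2 for $f=f_y$ and $t=t_j$. Let $p^*_{j,y}$ be its $L^2(m_{t_j})$ projection onto polynomials of degree less than $k$. This projection has norm at most $\theta$.

Apply Lemma A.1 with $\pi=m_{t_j}$ and $\sigma^2=1+t_j\le2$. Since $1+t/2\ge e^{t/3}$ on $[0,1]$,
$$\|p^*_{j,y}-u_{j,y}\|_{L^2(m_{t_j})}\le\theta e^{-t_jk/6}=\theta e^{-j}.\tag{4}$$
Define two errors, which depend on the clouds:
$$A(x)=\max_{j,l,y}\bigl(|u_{j,y}(x_{jl})-f_y(x)|-j/\theta\bigr)_+,\qquad E(x)=\max_{j,l,y}|p^*_{j,y}-u_{j,y}|(x_{jl}).$$
We have $|f_y|\le\theta$ and $f_y(x')-\lambda\rho(y,y')\le f_{y'}(x')$. Definition 3.3 then gives
$$\varphi_{p^*}(x,y)\ge f_y(x)-A(x)-E(x),\qquad\psi_{p^*}(x',y')\le f_{y'}(x')+A(x')+E(x').\tag{5}$$

*Step 3: bounding $A$.* Write $D_{jly}=u_{j,y}(x_{jl})-f_y(x)$. Then
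$$e^{\theta A(x)/2}\le1+\sum_{j,y,\pm}e^{-j/2}\Bigl(\sum_le^{\pm\theta D_{jly}}\Bigr)^{1/2}.$$
Apply Jensen's inequality over the clouds, and then Lemma A.2 with $\theta^2t_j=j$. Since $N_j\le7\theta^2e^{j/2}$,
$$\mathbb E_me^{\theta A/2}\le1+\sum_{j,y,\pm}e^{-j/2}\sqrt{N_j}\,e^{j/4}\le7M\theta^3.$$
By Cauchy–Schwarz, $\mathbb E_\mu e^{\theta A/4}\le B(7M\theta^3)^{1/2}$. Jensen's inequality now gives
$$\mathbb E_\mu A\le\frac2\theta\log(7B^2M\theta^3)\le\frac{4j_0}\theta.$$

*Step 4: bounding $E$.* If $x\sim m$, then $x_{jl}\sim m_{t_j}$. By (4),
$$\mathbb E_mE^2\le M\sum_{j=j_0}^{\theta^2}N_j\theta^2e^{-2j}\le10M\theta^4e^{-3j_0/2}.$$
Since $e^{-3j_0/4}\le(BM\theta)^{-3}$, Cauchy–Schwarz gives $\mathbb E_\mu E\le4/\theta$.

Steps 3 and 4 apply equally to $\nu$. Combining them with (3) and (5), and using $j_0\ge10$,
$$J(p^*)\ge S_\lambda-(10+8j_0)/\theta\ge S_\lambda-9j_0/\theta.\qquad∎$$

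## Appendix B. Proof of Theorem 4.1

For $C_0$ large, we have $\theta\ge16$, condition (1) holds, and $16j_0/\theta\le\varepsilon/5$. Call a quantity *moderate* if it is at most $(d\theta)^{C\theta^2}$ for a universal $C$. The numbers $B$, $M$ and $\sum_jN_j$ are moderate, and so is the number of coefficients of $p$.

*Centering.* Let $b$ be the mean of $m$. By (F1), $\mathbb E_m|x-b|^2\le d$ and $m(|x-b|>\sqrt d+s)\le e^{-s^2/2}$. The point chosen as origin is therefore within $\sqrt d+\theta$ of $b$, except with probability at most $Be^{-\theta^2/4}<0.01$. Condition on such an origin. By Cauchy–Schwarz, $\mathbb E(1+|x_{jl}|^2)^k$ is then moderate under both $\mu$ and $\nu$.

*Gradients.* The vector of monomials at $z$ has norm at most $(1+|z|^2)^{k/2}$. Hence $J_i$ is concave and $G_i$-Lipschitz, where $G_i$ is twice the maximum of this quantity over all cloud points. Bounding the maximum by a sum shows that $\mathbb EG_i^2$ is moderate.

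*Coefficients of $p^*$.* Fix $j,y$, and write $q=p^*_{j,y}$ and $t=t_j$. We have $\|q\|_{L^2(m_t)}\le\theta$ and $m(|x-b|\le2\sqrt d)\ge3/4$. So some $v$ with $|v|\le3\sqrt d+\theta$ satisfies $\mathbb Eq(v+\sqrt tZ)^2\le2\theta^2$. Expanding in Hermite polynomials,
$$q(z)=\sum_{|\alpha|<k}c_\alpha\prod_i\mathrm{He}_{\alpha_i}\Bigl(\frac{z_i-v_i}{\sqrt t}\Bigr),\qquad|c_\alpha|\le2\theta.$$
Recall that $\mathrm{He}_r(s)=\mathbb E(s+\mathrm iZ_1)^r$, and note that $t^{-1/2}\le\theta$. The absolute values of the monomial coefficients of each product thus sum to at most $(\theta+\theta|v|+\sqrt k)^k$. Hence $|p^*|$ is moderate.

Choose $C_1$ so that $|p^*|\le\Lambda$ and $\mathbb EG_i^2\le\Lambda^2$.

*Optimization.* Projection is nonexpansive and $J_i$ is concave, so
$$J_i(p^*)-J_i(p^{(i)})\le\frac{\sqrt n}2\Bigl(|p^{(i)}-p^*|^2-|p^{(i+1)}-p^*|^2\Bigr)+\frac{G_i^2}{2\sqrt n}.$$
Let $T=\frac1n\sum_iJ(p^{(i)})$. The function $J_i$ is independent of $p^{(i)}$ and has mean $J$. Summing and taking expectations gives $\mathbb ET\ge J(p^*)-\Lambda^2/\sqrt n$.

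Theorem 3.4(i) gives $T\le S_\lambda+3j_0/\theta$ always. With part (ii),
$$\mathbb E|T-S_\lambda|\le\frac{3j_0}\theta+\mathbb E\Bigl(S_\lambda+\frac{3j_0}\theta-T\Bigr)\le\frac{15j_0}\theta+\frac{\Lambda^2}{\sqrt n}.$$

*Sampling error.* Since $J_i(0)=2j_0/\theta\le2$, we have $|J_i(p^{(i)})|\le2+\Lambda G_i$. The output minus $T$ is an average of martingale differences with second moments at most $4\Lambda^4$. Its mean absolute value is at most $2\Lambda^2/\sqrt n$.

As $\Lambda^2/\sqrt n=1/\theta$, the expected error of one run is at most $16j_0/\theta\le\varepsilon/5$. By Markov's inequality, one run succeeds with probability at least $0.79$, including the centering step. Hoeffding's inequality gives the claim for the median. Both $n$ and the cost of an iteration are moderate. ∎

## Appendix C. Proofs of the Lower Bounds

Both proofs use Le Cam's method and the following consequence of Pinsker's inequality:
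$$d_{TV}\bigl(N(0,\Sigma),N(0,I)\bigr)\le C\|\Sigma-I\|_F.\tag{6}$$
Random polynomials also underlie the entropy lower bounds of Bizeul & Klartag (2025).

### C.1 Proof of Theorem 5.1

Write $\hat x=x/|x|$. Let $H(x)=\langle G,\hat x^{\otimes k}\rangle$, where $G$ has independent standard Gaussian entries. This field is odd and has covariance $\langle\hat x,\hat x'\rangle^k$. Put $w=\mathrm{sign}\,H$.

Under the null, $\mu=\nu=N(0,I)$. Under the alternative, $\mu$ and $\nu$ have densities $1+w$ and $1-w$ with respect to $N(0,I)$.

*Separation.* Let $a=1/(60\sqrt k)$. The function $x\mapsto a\,\mathbb Ew(x+aZ)$ has gradient $\mathbb E[Zw(x+aZ)]$, so it is 1-Lipschitz. With $X\sim N(0,I)$, this gives
$$S_{Cov}\ge2aQ,\qquad Q=\mathbb E[w(X)w(X+aZ)\mid G]\le1.$$
For fixed $x,x'$, Sheppard's formula gives
$$1-\mathbb E_Gw(x)w(x')=\tfrac2\pi\arccos\bigl(\langle\hat x,\hat x'\rangle^k\bigr)\le\sqrt{2\bigl(1-\langle\hat x,\hat x'\rangle^k\bigr)}\le\sqrt k\,|\hat x-\hat x'|\le2\sqrt k\,\frac{|x-x'|}{|x|}.$$
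Since $\mathbb E(|Z|/|X|)\le\sqrt{d/(d-2)}\le\sqrt2$, we obtain $\mathbb E(1-Q)\le1/20$. With probability at least $0.9$, therefore, $Q\ge1/2$ and $S_{Cov}\ge a$.

*Indistinguishability.* Let $X_1,\dots,X_{2n}$ be independent standard Gaussians. Because $w$ is odd, the alternative samples can be generated as $w(X_i)X_i$ for $i\le n$ and $-w(X_i)X_i$ for $i>n$. Replacing the values $H(X_i)$ by independent standard normals produces the null samples.

We have $\mathbb E\langle\hat X_1,\hat X_2\rangle^{2k}\le(2k/d)^k$. Applying (6) conditionally on the $X_i$, the two sample laws are within $Cn(2k/d)^{k/2}$ in total variation.

The estimator exceeds $a/2$ with probability at most $1/4$ under the null, and at least $0.9\cdot\frac34$ under the alternative. Hence $Cn(2k/d)^{k/2}\ge0.4$. ∎

### C.2 Proof of Theorem 5.2

Let $q=\lfloor d/(8\log d)\rfloor$ and $D=d-q$. For $v\in\mathbb R^q$, define
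$$\Psi(v)=\bigotimes_{i=1}^q(\cos v_i,\sin v_i),\qquad a(v)=G\Psi(v)/\sqrt D,$$
where $G$ is a $D\times2^q$ standard Gaussian matrix.

*Lipschitz bound.* The vectors $\partial_i\Psi(v)=\Psi(v+\frac\pi2e_i)$ are orthonormal. So $\sqrt D\,\nabla a(v)$ is a $D\times q$ standard Gaussian matrix, and $\|\nabla a(v)\|_{op}\le3$ except with probability $e^{-D/2}$. With probability $1-o(1)$, this holds at all $(7q)^q$ points of a regular grid in $[0,2\pi)^q$.

Let $K=\sup_v\|\nabla a(v)\|_{op}$, which is finite by periodicity. The identity for $\partial_i\Psi$ gives
$$\|\nabla a(v)-\nabla a(v')\|_{op}\le K\|v-v'\|_1,\qquad\sup|a|\le K.$$
The grid has $\ell_1$ covering radius at most $1/2$ on the torus. Hence $K\le3+K/2$, that is, $K\le6$.

*The instances.* Let $V\sim N(0,I_q)$, and let $\mu_\pm$ be the law of $(V,\pm a(V))$. Let $m$ be the law of $(V,\bar Ua(V))$, where $\bar U$ is an independent standard normal clipped to $[-1,1]$. When $K\le6$, the law $m$ is a 9-Lipschitz image of a standard Gaussian. Also $\mu_\pm\le7m$, so $B=3$ is valid.

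Compare the pairs $(\mu_+,\mu_+)$ and $(\mu_+,\mu_-)$. The function $(v,z)\mapsto|z+a(v)|$ is 7-Lipschitz, so the second pair has shift at least $\frac27\mathbb E_V|a(V)|$. For each $v$, $a(v)\sim N(0,I/D)$. By Fubini's theorem and Markov's inequality, this shift is at least $1/7$ with probability $1-o(1)$.

*Indistinguishability.* Given $V_1,\dots,V_{2n}$, the vectors $\sqrt D\,a(V_i)$ are jointly Gaussian with covariance $\Sigma\otimes I_D$. For $i\ne j$,
$$\mathbb E\Sigma_{ij}^2=\mathbb E\prod_{r=1}^q\cos^2(V_{ir}-V_{jr})=\Bigl(\frac{1+e^{-4}}2\Bigr)^q.$$
By (6), their law is on average within $Cn\sqrt D\,e^{-cq}$ of the independent Gaussian law, which is invariant under sign changes. The two pairs are thus indistinguishable unless $n\ge e^{c'q}$.

Finally, scale space by $1/9$. The envelope becomes a 1-Lipschitz image, and the separation is $1/63>2/150$. ∎

## Appendix D. Proof of Proposition 2.2

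Scaling the first coordinate gives $S_{Cov}\le\frac12\mathbb E|Z_1|=1/\sqrt{2\pi}$. The test function $|x_1|$ gives equality.

Let $X_i=(U_i,V_i)$ and $X'_j=(U'_j,V'_j)$, for $i,j\le n$, be independent standard Gaussians in $\mathbb R\times\mathbb R^{d-1}$. For $a,b\in\{\frac12,1\}$, let $W_{a,b}$ be the optimal average matching cost between the points $(aU_i,V_i)$ and $(bU'_j,V'_j)$. In this proof, $\tilde O$ hides powers of $\log d$ and constants depending on $A$.

Outside an event of probability $d^{-10}$, which is negligible in the expectations below, all $U_i,U'_j$ are $\tilde O(1)$ and all $|V_i-V'_j|^2$ equal $2d+\tilde O(\sqrt d)$. This proves the plug-in claim. It also shows that each matching cost equals
$$|V_i-V'_j|+\frac{(aU_i-bU'_j)^2}{2\sqrt{2d}}+\tilde O(1/d).\tag{7}$$
With the minimum taken over permutations, define
$$\eta(s)=\mathbb E\min_\tau\frac1n\sum_i\Bigl(|V_i-V'_{\tau(i)}|-\frac{sU_iU'_{\tau(i)}}{\sqrt{2d}}\Bigr).$$
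By (7),
$$\mathbb EW_{a,b}=\eta(ab)+\frac{a^2+b^2}{2\sqrt{2d}}+\tilde O(1/d).\tag{8}$$
The function $\eta$ is concave and even, so $\eta(1)\le\eta(ab)\le\eta(0)$.

Let $\tau^*$ be the lexicographically first optimal matching for $W_{1,1}$. By symmetry of the $d$ coordinates,
$$\mathbb E\frac1n\sum_iU_iU'_{\tau^*(i)}=\frac1d\,\mathbb E\frac1n\sum_i\langle X_i,X'_{\tau^*(i)}\rangle=\tilde O(d^{-1/2}),$$
because $\mathbb E\max_{i,j}|\langle X_i,X'_j\rangle|=\tilde O(\sqrt d)$. Evaluating (7) along $\tau^*$ gives $\mathbb EW_{1,1}\ge\eta(0)+1/\sqrt{2d}-\tilde O(1/d)$. By (8), $\eta(1)\ge\eta(0)-\tilde O(1/d)$. So (8) holds with $\eta(0)$ in place of $\eta(ab)$.

Finally, $W_{a,b}$ is a $\sqrt{2/n}$-Lipschitz function of the Gaussians, so it fluctuates by $O_P(1/d)$. Since $\eta(0)=\sqrt{2d}+\tilde O(1)$,
$$W_{a,b}^2=\eta(0)^2+a^2+b^2+o_P(1).$$
The deterministic terms cancel in the four-term combination that defines $W^{deb}$. ∎

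## References

- Bakry, D., Gentil, I., Ledoux, M. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.
- Ben-David, S., Blitzer, J., Crammer, K., Kulesza, A., Pereira, F., Vaughan, J. W. A theory of learning from different domains. *Machine Learning*, 2010.
- Bizeul, P. Gaussian-rate polynomial approximation for strongly log-concave measures. arXiv:2612.44755, 2026.
- Bizeul, P., Klartag, B. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355, 2025.
- Caffarelli, L. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 2000.
- Chen, H., Xia, L. C. General and estimable learning bound unifying covariate and concept shifts. arXiv:2506.12829, 2025. See also arXiv:2609.11918.
- Courty, N., Flamary, R., Habrard, A., Rakotomamonjy, A. Joint distribution optimal transportation for domain adaptation. *NeurIPS*, 2017.
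- Fournier, N., Guillin, A. On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields*, 2015.
- Klartag, B., Putterman, E. Spectral monotonicity under Gaussian convolution. *Ann. Fac. Sci. Toulouse Math.*, 2023.
- Lange, J., Marcussen, C., Vasilyan, A. Geometrically constrained learning II: agnostic proper learning of Lipschitz functions. arXiv:2611.27700, 2026.
- *Learning a distribution can be exponentially easier than learning its score.* arXiv:2612.27425, 2026.
- Manole, T., Niles-Weed, J. Sharp convergence rates for empirical optimal transport with smooth costs. *Ann. Appl. Probab.*, 2024.
- Niles-Weed, J., Berthet, Q. Minimax estimation of smooth densities in Wasserstein distance. *Ann. Statist.*, 2022.
- Niles-Weed, J., Rigollet, P. Estimation of Wasserstein distances in the spiked transport model. *Bernoulli*, 2022.
- Rigollet, P., Stromme, A. On the sample complexity of entropic optimal transport. *Ann. Statist.*, 2025.
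- Saumard, A., Wellner, J. Log-concavity and strong log-concavity: a review. *Statistics Surveys*, 2014.
- Shen, J., Qu, Y., Zhang, W., Yu, Y. Wasserstein distance guided representation learning for domain adaptation. *AAAI*, 2018.
- Zhao, H., Tachet des Combes, R., Zhang, K., Gordon, G. On learning invariant representations for domain adaptation. *ICML*, 2019.
- Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
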